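# Almost greedy bases in nonseparable $L_p$ spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether nonseparable $L_p$ spaces have almost greedy bases. Let $\mu$ be a finite measure. We prove that $L_p(\mu)$ has an almost greedy basis if $1<p<\infty$ and its density is $\aleph_1$. If $1<p<\infty$, $p\ne2$, and the density is at least $\aleph_\omega$, or if $p=1$ and the density is uncountable, then $L_p(\mu)$ is not even complemented in a space with a quasi-greedy basis. For $1<p<\infty$, $p\neq2$, and the density of the continuum, the answer is therefore independent of ZFC. By contrast, every $L_p$ space with $1<p<\infty$ embeds isometrically in a space with an almost greedy basis.

**1. Introduction.** Let $(e_\gamma)_{\gamma\in\Gamma}$ be a basis of a real Banach space $X$. The Thresholding Greedy Algorithm of Konyagin and Temlyakov [14] approximates $x\in X$ by keeping its largest coefficients. The basis is *quasi-greedy* if these approximations converge to $x$. It is *almost greedy* [11] if, up to a constant, they are as good as any coordinate projection with the same number of terms.

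Dilworth, Kalton and Kutzarova [10, Theorem 7.4] showed that such bases are plentiful. A space with a Schauder basis has an almost greedy one as soon as it has a complemented subspace with a symmetric basis and finite cotype. Their construction was developed in [2]. For $1<p<\infty$, Nielsen [18] found a uniformly bounded orthonormal almost greedy basis of $L_p[0,1]$, and Ansorena [4] determined the fundamental functions of almost greedy bases in this space. See [3] for a survey.

The algorithm does not use any ordering of $\Gamma$, so it makes equally good sense when $\Gamma$ is uncountable. The constructions just mentioned do use countability: they replace the $j$th vector of a given basis by a block whose length grows rapidly with $j$. What remains of these existence theorems in nonseparable spaces? In particular, does a nonseparable $L_p(\mu)$ have an almost greedy basis? We have not found these questions in the literature. The closest result is due to Enflo and Rosenthal [13]: if $\mu$ is finite, $1<p<\infty$, $p\ne2$, and $L_p(\mu)$ has density at least $\aleph_\omega$, then it embeds in no space with an unconditional basis.

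In Section 3 we extend Stein's inequality for conditional expectations from filtrations to a larger class of families of $\sigma$-algebras. In Section 4 we use this to construct a uniformly bounded orthonormal system on $\{-1,1\}^{\omega_1}$ which is an almost greedy basis of $L_p$ for every $1<p<\infty$. For these $p$, every $L_p(\mu)$ of density $\aleph_1$ with $\mu$ finite thus has an almost greedy basis.

Section 5 shows that the Enflo–Rosenthal theorem has no analogue for almost greedy bases. For $1<p<\infty$ and any measure $\mu$, the space $L_p(\mu)$ is isometric to a subspace of a space with an almost greedy basis.

The negative results are in Section 6. Under the hypotheses of Enflo and Rosenthal, $L_p(\mu)$ is not complemented in any space with a quasi-greedy basis. Consequently, the theorem of [10] fails for nonseparable spaces. For $p=1$ the obstruction appears already at $\aleph_1$, and we determine exactly which $L_1$ spaces have quasi-greedy bases. For $1<p<\infty$, $p\ne2$, we do not decide whether such bases exist at the densities $\aleph_n$, $2\le n<\omega$.

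We write $L_p(\kappa)$ for $L_p(\{-1,1\}^\kappa)$ with the uniform product probability, and $r_\alpha$ for the coordinate functions. For finite $F\subset\kappa$, let $w_F=\prod_{\alpha\in F}r_\alpha$ and $\hat f(F)=\mathbb E(fw_F)$. A function is *$S$-measurable* if it depends only on the coordinates in $S$, and $\mathbb E_S$ is the corresponding conditional expectation. The exponent conjugate to $p$ is $p'$. The letter $C$ denotes constants which may change from line to line.

**2. Preliminaries.** By a *basis* we mean a biorthogonal system $(e_\gamma,e_\gamma^*)_{\gamma\in\Gamma}$ such that both families are bounded and the $e_\gamma$ span a dense subspace. The coefficients of each $x$ then belong to $c_0(\Gamma)$, so $x$ has countable support. For finite $A\subset\Gamma$ and $a>0$, put
$$P_Ax=\sum_{\gamma\in A}e_\gamma^*(x)e_\gamma,\qquad \mathcal G_ax=\sum_{|e_\gamma^*(x)|\ge a}e_\gamma^*(x)e_\gamma .$$
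The set $A$ is *greedy* for $x$ if $|e_\gamma^*(x)|\ge|e_\beta^*(x)|$ for all $\gamma\in A$ and $\beta\notin A$. The *fundamental function* is $\varphi(N)=\sup_{|A|\le N}\|\sum_{\gamma\in A}e_\gamma\|$. The basis is

- *quasi-greedy* if $\|\mathcal G_ax\|\le K\|x\|$ for all $x$ and $a$;
- *democratic* if $\varphi(|A|)\le C\|\sum_{\gamma\in A}e_\gamma\|$ for all finite $A$;
- *almost greedy* if $\|x-P_Ax\|\le C\|x-P_Bx\|$ whenever $A$ is greedy for $x$ and $|B|\le|A|$.

The following facts come from [23] and [11]; see [1] for systems which are not Schauder bases. They extend to arbitrary $\Gamma$ because each vector lies in the closed span of countably many $e_\gamma$.

**Theorem 2.1.** *A basis is almost greedy if and only if it is quasi-greedy and democratic. A quasi-greedy basis has the following properties.*

(i) *$\mathcal G_ax\to x$ as $a\to0$, and $\|P_Ax\|\le K\|x\|$ if $A$ is greedy for $x$.*

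(ii) *$\|\sum_{\gamma\in A}b_\gamma e_\gamma\|\le C\|x\|$ whenever $A$ is finite and $\max_A|b_\gamma|\le\min_A|e_\gamma^*(x)|$.*

By Maharam's theorem (see [16]), every $L_p(\mu)$, $1\le p<\infty$, is isometric to an $\ell_p$-sum of spaces each of which is $\mathbb R$ or $L_p(\kappa)$ with $\kappa$ infinite. The sum is countable if $\mu$ is finite.

The next lemma isolates an estimate of the kind used in [23] and [10, Section 7]. Split $\mathbb N$ into consecutive intervals $\sigma_1,\sigma_2,\dots$ with $|\sigma_j|=4^j$. For $1<q<\infty$ and $a>0$, let
$$t_j(\xi)=4^{-j/q'}\sum_{n\in\sigma_j}\xi_n,\qquad u_j=a4^{j/q},\qquad \delta_j(a)=\min(u_j,u_j^{1-q}).$$
Let $j(a)$ be the number of $j\geq1$ with $u_j\le1$. Summing two geometric series gives $\sum_j\delta_j(a)\le D_q$, where $D_q\ge1$ does not depend on $a$.

**Lemma 2.2.** (i) *If $\|\xi\|_q\le1$, then $|t_j(\xi-\mathcal G_a\xi)|\le\delta_j(a)$ for $j\le j(a)$, and $|t_j(\mathcal G_a\xi)|\le\delta_j(a)$ for $j>j(a)$.*

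(ii) *If $\|\xi\|_\infty\le1$ and $\xi$ has at most $N$ nonzero terms, then $|t_j(\xi)|\le N^{1/q}\delta_j(N^{-1/q})$.*

*Proof.* For (i), use $\|\xi-\mathcal G_a\xi\|_\infty\le a$ and $\|\mathcal G_a\xi\|_1\le a^{1-q}$. For (ii), use $|t_j(\xi)|\le4^{-j/q'}\min(4^j,N)$. ∎

**3. Stein's inequality for nested families.** In this section $V$ is a finite set and all functions are defined on $\{-1,1\}^V$. We have $\mathbb E_S\mathbb E_T=\mathbb E_{S\cap T}$. If $f$ is $U$-measurable, $g$ is $U'$-measurable and $U\cap U'\subset S$, then independence gives
$$\mathbb E_S(fg)=\mathbb E_Sf\cdot\mathbb E_Sg.\tag{3.1}$$

Call a list $S_1,\dots,S_N$ of subsets of $V$ *nested* if, for each $l$, the sets $S_l\cap S_i$ $(i>l)$ form a chain under inclusion. Repetitions are allowed. These lists are orderings of the totally balanced families of combinatorics [5]. We use only the following consequence of the definition: if $\emptyset\ne J\subset\{l+1,\dots,N\}$, then
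$$S_l\cap\bigcup_{j\in J}S_j\subset S_k\quad\text{for some }k\in J.\tag{3.2}$$

Fix a nested list and $S_i$-measurable functions $a_i$ with values in $[0,1]$. Define
$$\Pi_i=\prod_{l<i}(1-a_l),\qquad \eta_i=a_i\,\mathbb E_{S_i}\Pi_i,\qquad \Lambda_i=\mathbb E_{S_i}\sum_{l<i}\eta_l .$$
Since $a_i\Pi_i=\Pi_i-\Pi_{i+1}$, we have
$$m:=\sum_i\mathbb E\eta_i=1-\mathbb E\Pi_{N+1}.$$

The first lemma below is modelled on the Boppana–Spencer proof of Janson's inequality [7]. The overall argument was suggested by the covering method of Córdoba and Fefferman [9] and by Lyons' work on percolation on trees [17].

**Lemma 3.1.** *For each $i$, we have $\mathbb E_{S_i}\Pi_i\le e^{-\Lambda_i}$.*

*Proof.* Fix $j<i$. We split $\{1,\dots,j\}\cup\{i\}$ into classes $L\ni j$ and $L'\ni i$ so that the unions $U=\bigcup_{l\in L}S_l$ and $U'=\bigcup_{l\in L'}S_l$ satisfy
$$U\cap U'=S_i\cap S_j.$$
Start with $\{j\}$ and $\{i\}$, and place $l=j-1,\dots,1$ in turn. By (3.2), the intersection of $S_l$ with the union of the sets already placed lies in one of them, say $S_k$. Put $l$ in the class of $k$. This does not enlarge the intersection of the two unions.

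Write $\Pi_j=\pi\pi'$, where $\pi$ and $\pi'$ collect the factors from $L$ and $L'$, respectively. Both are at least $\Pi_j$. The function $a_j\pi$ is $U$-measurable and $U\cap S_i=S_i\cap S_j$. Hence
$$\mathbb E_{S_i}(a_j\pi)=\mathbb E_{S_i}\mathbb E_{S_j}(a_j\pi)\ge\mathbb E_{S_i}\eta_j .$$
By (3.1),
$$\mathbb E_{S_i}(a_j\Pi_j)=\mathbb E_{S_i}(a_j\pi)\cdot\mathbb E_{S_i}\pi'\ge\mathbb E_{S_i}\eta_j\cdot\mathbb E_{S_i}\Pi_j .$$
Thus $\mathbb E_{S_i}\Pi_{j+1}\le\exp(-\mathbb E_{S_i}\eta_j)\,\mathbb E_{S_i}\Pi_j$. Now iterate over $j<i$. ∎

**Lemma 3.2.** *Let $G=\sum_i\eta_ie^{-\Lambda_i}$. For every integer $n\ge1$, we have $\mathbb EG^n\le C_nm$, where $C_n$ depends only on $n$.*

*Proof.* For $c>0$, put
$$M_k(c)=\sum_{i_1>\dots>i_k}\mathbb E\prod_{\nu=1}^k\eta_{i_\nu}e^{-c\Lambda_{i_\nu}}.$$
Clearly $M_1(c)\le m$. Let $k\ge2$, fix $i_1>\dots>i_{k-1}$, and let $U=\bigcup_{\nu<k}S_{i_\nu}$. The first $k-1$ factors are $U$-measurable. If $l<i_{k-1}$, then (3.2) shows that $\mathbb E_U\eta_l=\mathbb E_{S_{i_\nu}}\eta_l$ for some $\nu<k$. Therefore
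$$\sum_{l<i_{k-1}}\mathbb E_U\eta_l\le\sum_{\nu<k}\Lambda_{i_\nu}\le\frac2c\prod_{\nu<k}e^{c\Lambda_{i_\nu}/2}.$$
It follows that $M_k(c)\le(2/c)M_{k-1}(c/2)$. By induction, $M_k(1)$ is at most $m$ times a constant depending on $k$. Finally, the terms of $G$ lie in $[0,1]$, so $\mathbb EG^n\le\sum_{k\le n}k^nM_k(1)$. ∎

When the $S_i$ increase, the next result is Stein's inequality [20].

**Theorem 3.3.** *For $1<p<\infty$ there is a constant $B_p$ such that, for every nested list $(S_i)$ and all functions $f_i$,*
$$\Big\|\Big(\sum_i|\mathbb E_{S_i}f_i|^2\Big)^{1/2}\Big\|_p\le B_p\Big\|\Big(\sum_i|f_i|^2\Big)^{1/2}\Big\|_p .$$

*Proof.* The case $p=2$ is clear, so by duality we may assume $1<p<2$. We may also assume $f_i\ge0$. Let
$$b_i=\mathbb E_{S_i}f_i,\qquad H=\sum_ib_i^2,\qquad \Phi=\sum_if_i^2,$$
and take $a_i=1-\exp(-b_i^2)$. Then $m=\mathbb E(1-e^{-H})$.

Lemma 3.1 gives $\eta_i\le b_i^2e^{-\Lambda_i}$, whence $\eta_i\le b_i(\eta_ie^{-\Lambda_i})^{1/2}$. The last factor is $S_i$-measurable, so
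$$m\le\sum_i\mathbb E\big[f_i(\eta_ie^{-\Lambda_i})^{1/2}\big]\le\mathbb E\big[(\Phi G)^{1/2}\big].$$
Choose $n$ so that $s:=n/(2n-1)<p/2$. Young's inequality, used with the exponents $2$ and $2n$, yields
$$(\Phi G)^{1/2}\le\varepsilon(G+G^n)+C_\varepsilon\min(\Phi,\Phi^s).$$
Taking $\varepsilon(C_1+C_n)=1/2$ and applying Lemma 3.2, we obtain $m\le2C_\varepsilon\mathbb E\min(\Phi,\Phi^s)$. Replacing $f_i$ by $\sqrt\lambda f_i$ gives
$$\mathbb E(1-e^{-\lambda H})\le2C_\varepsilon\,\mathbb E\min\big(\lambda\Phi,(\lambda\Phi)^s\big)\qquad(\lambda>0).$$
Integrate against $\lambda^{-1-p/2}\,d\lambda$ over $(0,\infty)$. Since $s<p/2<1$, the two sides become finite positive multiples of $\mathbb EH^{p/2}$ and $\mathbb E\Phi^{p/2}$. ∎

**4. Existence of almost greedy bases.** Todorcevic [21, Section 3.1] constructed in ZFC a function $\rho$ from pairs of countable ordinals to $\omega$ with the following properties. Each set $\{\xi<\alpha:\rho(\xi,\alpha)\le n\}$ is finite, and for $\xi<\beta<\alpha$,
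$$\rho(\xi,\alpha)\le\max(\rho(\xi,\beta),\rho(\beta,\alpha)),\qquad \rho(\xi,\beta)\le\max(\rho(\xi,\alpha),\rho(\beta,\alpha)).\tag{4.1}$$

For $\omega\le\alpha<\omega_1$, order the ordinals $\xi<\alpha$ lexicographically by the pairs $(\rho(\xi,\alpha),\xi)$. This order has type $\omega$, and so lists them as $\alpha(0),\alpha(1),\dots$. Put
$$S(\alpha,n)=\{\alpha(0),\dots,\alpha(n-1)\},$$
and assign to this set the *height* $(\rho(\alpha(n),\alpha),\alpha(n))$. Thus $S(\alpha,n)$ consists of those $\xi<\alpha$ for which $(\rho(\xi,\alpha),\xi)$ is below the height.

**Lemma 4.1.** *Every finite list of sets $S(\alpha,n)$, arranged by nondecreasing height, is nested.*

*Proof.* Let $S=S(\alpha,n)$ and $S'=S(\alpha',n')$ have heights $h\le h'$. It suffices to show that $S\cap S'$ is an initial segment of $S$ in the order of the ordinals. Suppose that $\xi<\beta$ lie in $S$ and that $\beta\in S'$. By (4.1),
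$$\rho(\xi,\alpha')\le\max(\rho(\xi,\alpha),\rho(\beta,\alpha),\rho(\beta,\alpha')).$$
Since $\xi<\beta$, each of the pairs $(\rho(\xi,\alpha),\xi)$, $(\rho(\beta,\alpha),\xi)$ and $(\rho(\beta,\alpha'),\xi)$ is below $h'$. Hence $\xi\in S'$. ∎

For $k=\sum_jk_j2^j$ with $k_j\in\{0,1\}$, let $w^\alpha_k=\prod_jr_{\alpha(j)}^{k_j}$. This lists the Walsh system of $L_2(\alpha)$ in Paley's order. Let $W_k^\alpha$ be the orthogonal projection onto the span of $\{w^\alpha_l:l<k\}$, and let $\Delta^\alpha_j=\mathbb E_{S(\alpha,j+1)}-\mathbb E_{S(\alpha,j)}$. We have Paley's identity
$$W^\alpha_kf=w_k^\alpha\sum_jk_j\Delta_j^\alpha(w_k^\alpha f),\tag{4.2}$$
because $l<k$ exactly when $k$ has the digit $1$ in the highest place where $l$ and $k$ differ.

We need the weighted estimate for dyadic martingale transforms [22]. Suppose that $v>0$ and that $\mathbb E_jv\cdot\mathbb E_j(1/v)\le A$ for every conditional expectation $\mathbb E_j$ of the dyadic filtration. Then every operator $\sum_j\varepsilon_j(\mathbb E_{j+1}-\mathbb E_j)$ with $|\varepsilon_j|\le1$ has norm at most $CA$ on $L_2(v)$, where $C$ is absolute.

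**Proposition 4.2.** *Let $2<p<\infty$. There is a constant $C$ such that, for all finite families $\alpha_i$, $k_i$ and $f_i\in L_p(\alpha_i)$,*
$$\Big\|\Big(\sum_i|W^{\alpha_i}_{k_i}f_i|^2\Big)^{1/2}\Big\|_p\le C\Big\|\Big(\sum_i|f_i|^2\Big)^{1/2}\Big\|_p .$$

*Proof.* By density, we may assume that for some $n$ each $f_i$ is $S(\alpha_i,n)$-measurable and each $k_i<2^n$. Let $\mathcal S$ consist of the sets $S(\alpha_i,j)$ with $j\le n$. We work on the finite cube indexed by their union. Put $s=(p/2)'$.

We construct a weight by the method of Rubio de Francia [19]. First we claim that for each $u\ge0$ there is $\tilde u\ge0$ such that $\|\tilde u\|_s\le\|u\|_s$ and
$$\mathbb E(|\mathbb E_Sg|^2u)\le B_p^2\,\mathbb E(g^2\tilde u)\quad\text{for all }g\text{ and all }S\in\mathcal S.$$
Consider the affine functions
$$v\mapsto\sum_\nu\mathbb E\big(B_p^2g_\nu^2v-|\mathbb E_{S_\nu}g_\nu|^2u\big),$$
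where the sum is finite and $S_\nu\in\mathcal S$. They form a convex set. By Lemma 4.1 and Theorem 3.3, each has a nonnegative maximum on the compact convex set $\{v\ge0:\|v\|_s\le\|u\|_s\}$. The minimax theorem gives a point $\tilde u$ at which all of them are nonnegative, which proves the claim.

Given $u_0>0$ with $\|u_0\|_s=1$, put $u_{j+1}=\tilde u_j$ and $v=\sum_{j\ge0}2^{-j}u_j$. Then $v\ge u_0$, $\|v\|_s\le2$, and
$$\mathbb E(|\mathbb E_Sg|^2v)\le2B_p^2\,\mathbb E(g^2v).$$
Take $g=1_I/v$, where $I$ is an atom of the $\sigma$-algebra determined by $S$. This gives
$$\mathbb E_Sv\cdot\mathbb E_S(1/v)\le2B_p^2\qquad(S\in\mathcal S).$$
By Jensen's inequality, $\mathbb E_{S(\alpha_i,n)}v$ satisfies the same bound along the dyadic filtration $(S(\alpha_i,j))_{j\le n}$. So (4.2) and the weighted estimate yield
$$\sum_i\mathbb E\big(|W^{\alpha_i}_{k_i}f_i|^2u_0\big)\le C\sum_i\mathbb E(f_i^2v)\le2C\Big\|\sum_if_i^2\Big\|_{p/2}.$$
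Now take the supremum over $u_0$. ∎

**Theorem 4.3.** *There is a uniformly bounded orthonormal basis of $L_2(\omega_1)$ which, for every $1<p<\infty$, is an almost greedy basis of $L_p(\omega_1)$ with fundamental function equivalent to $N^{1/2}$.*

*Proof.* Fix $\omega\le\alpha<\omega_1$. In $L_2(\alpha)$ we use the construction of Kostyukovsky and Olevskii [15] and Nielsen [18]. Let $\phi_1,\phi_2,\dots$ be those $w_k^\alpha$ which are not coordinate functions, in Paley's order. Split the coordinate functions into groups, the $j$th having $4^j-1$ members.

Apply the Haar matrix of order $4^j$ to the list consisting of $\phi_j$ followed by the $j$th group. This matrix is orthogonal, its first column is constant, and its rows have $\ell_1$-norm at most $1+\sqrt2$. We obtain an orthonormal basis $(\psi_n^\alpha)$, bounded by $1+\sqrt2$, with the same linear span as the Walsh system. Moreover, with $q=2$ in Lemma 2.2,
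$$\Big\langle\sum_n\xi_n\psi_n^\alpha,\phi_j\Big\rangle=t_j(\xi).$$

Let $2<p<\infty$. By Khintchine's inequality, every Walsh polynomial $g\in L_2(\alpha)$ satisfies
$$\|g\|_p\le\sum_j|\langle g,\phi_j\rangle|+C\|g\|_2.\tag{4.3}$$
Together with Lemma 2.2(ii), this gives
$$\Big\|\sum_{n\in A}\pm\psi_n^\alpha\Big\|_p\le C|A|^{1/2}.\tag{4.4}$$
Furthermore, for each Walsh polynomial $f\in L_2(\alpha)$ and each $a>0$, there is $k$ such that
$$\|\mathcal G_af-W_k^\alpha f\|_p\le C\|f\|_2.\tag{4.5}$$
To see this, rescale so that $\|f\|_2=1$. Choose $k$ so that $\phi_j\in\{w_l^\alpha:l<k\}$ exactly when $j\le j(a)$. By Lemma 2.2(i), the function $g=\mathcal G_af-W_k^\alpha f$ satisfies $|\langle g,\phi_j\rangle|\le\delta_j(a)$ for all $j$. Since $\|g\|_2\le2$, (4.3) gives (4.5).

Our basis consists of the functions
$$\psi_n^\omega\quad\text{and}\quad r_\alpha\psi_n^\alpha\qquad(n\in\mathbb N,\ \omega\le\alpha<\omega_1).$$
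It is orthonormal, and its linear span is the space of Walsh polynomials. Indeed, each such polynomial can be written uniquely as
$$f=f_*+\sum_{\alpha\ge\omega}r_\alpha f_\alpha,\qquad f_*=\mathbb E_\omega f,\quad f_\alpha\in L_p(\alpha).$$
For finitely many $g_\alpha\in L_p(\alpha)$, the functions $r_\alpha g_\alpha$ are martingale differences. Burkholder's inequality [8] and the triangle inequality in $L_{p/2}$ give
$$\Big\|\sum r_\alpha g_\alpha\Big\|_p\approx\Big\|\Big(\sum g_\alpha^2\Big)^{1/2}\Big\|_p\le\Big(\sum\|g_\alpha\|_p^2\Big)^{1/2}.\tag{4.6}$$
Thus (4.4) extends to all finite subsets of our basis. The matching lower bound follows from $\|\cdot\|_p\ge\|\cdot\|_2$, so the basis is democratic.

Next, $\mathcal G_af=\mathcal G_af_*+\sum r_\alpha\mathcal G_af_\alpha$. Choose $k_\alpha$ for $f_\alpha$ as in (4.5). By (4.6) and Proposition 4.2,
$$\Big\|\sum r_\alpha\mathcal G_af_\alpha\Big\|_p\le C\Big\|\Big(\sum|W^\alpha_{k_\alpha}f_\alpha|^2\Big)^{1/2}\Big\|_p+C\Big(\sum\|f_\alpha\|_2^2\Big)^{1/2}\le C\|f\|_p .$$
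The single term $\mathcal G_af_*$ is estimated in the same way. For general $f\in L_p(\omega_1)$, the discarded coefficients have moduli bounded away from $a$. Hence $\mathcal G_af$ is a limit of vectors $\mathcal G_{a'}g$, where $a'$ is slightly below $a$ and $g$ runs through polynomials tending to $f$. So the basis is quasi-greedy.

The case $p=2$ is trivial. For $p<2$ we use the duality argument of [11]. A signed sum of $N$ basis vectors has norm at most $C\sqrt N$ in both $L_p$ and $L_{p'}$. Hölder's inequality then gives the lower bound $\sqrt N/C$ in $L_p$, and hence democracy.

Let $\|f\|_p=\|g\|_{p'}=1$, and let $A$ and $B$ be greedy sets of size $N$ for $f$ and $g$. By the upper bounds just noted, the moduli of any $N$ coefficients of either function sum to at most $C\sqrt N$. In particular, the coefficients of $f$ outside $A$, and of $g$ outside $B$, have modulus at most $C/\sqrt N$. Summing over $A\setminus B$ and $B\setminus A$, we get
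$$|\langle P_Af,g\rangle-\langle f,P_Bg\rangle|\le2C^2 .$$
Since $\|P_Bg\|_{p'}$ is bounded, so is $\|P_Af\|_p$. Theorem 2.1 completes the proof. ∎

**Corollary 4.4.** *If $\mu$ is finite, $1<p<\infty$, and $L_p(\mu)$ has density $\aleph_1$, then $L_p(\mu)$ has an almost greedy basis.*

*Proof.* By Maharam's theorem, each of $L_p(\mu)$ and $L_p(\omega_1)$ is isomorphic to a complemented subspace of the other. The latter is isometric to its own countable $\ell_p$-sum. By Pełczyński's decomposition method, the two spaces are isomorphic. ∎

**5. Subspaces of spaces with almost greedy bases.** The construction in [10] represents each coordinate of a vector on one block $\sigma_j$. Here we represent each coordinate on all the blocks at once. This removes the need to enumerate the coordinates, at the price of losing complementation.

**Proposition 5.1.** *Let $1<q<\infty$, and let $T:X\to\ell_q(I)$ be an operator with $\|T\|\le1$. Suppose that there are constants $C_k$ and, for each $g\in B_{X^*}$, vectors $y_k(g)\in\ell_1(I)$ $(k\geq1)$ such that*
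$$\|y_k(g)\|_1\le C_k,\qquad\|T^*y_k(g)\|\le1,$$
*and*
$$\lim_{k\to\infty}\ \sup_{g\in B_{X^*}}|\langle T^*y_k(g)-g,x\rangle|=0\qquad(x\in X).$$
*Then $X$ is isometric to a subspace of a space which has an almost greedy basis with fundamental function equivalent to $N^{1/q}$.*

*Proof.* Set $y_0(g)=0$ and $C_0=0$. Choose $\varepsilon_j>0$ with $\sum\varepsilon_j^q\le1$ and $\sum\varepsilon_j=\infty$. Split $\mathbb N$ into consecutive nonempty finite intervals $N_1,N_2,\dots$ such that
$$s_k:=\sum_{j\in N_k}\varepsilon_j\ge C_k+C_{k-1}.$$
For $j\in N_k$, put $v_j(g)=(y_k(g)-y_{k-1}(g))/s_k$. Then $\|v_j(g)\|_1\le1$.

For $\xi\in\ell_q(I\times\mathbb N)$, define $t_j(\xi)\in\ell_\infty(I)$ by applying $t_j$ to each row $\xi(i,\cdot)$. Let
$$\Psi_{g,n}(\xi)=\sum_{j\le n}\langle v_j(g),t_j(\xi)\rangle,\qquad\|\xi\|=\max\Big(\|\xi\|_q,\ \sup_{g,n}|\Psi_{g,n}(\xi)|\Big).$$
The vectors with $\|\xi\|<\infty$ form a Banach space. By Lemma 2.2(ii), a sum of $N$ distinct unit vectors has norm between $N^{1/q}$ and $D_qN^{1/q}$. Let $Z$ be the closed span of the unit vectors. If $\|\xi\|\le1$, then Lemma 2.2(i) gives
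$$|\Psi_{g,n}(\mathcal G_a\xi)-\Psi_{g,\min(n,j(a))}(\xi)|\le D_q .$$
Hence $\|\mathcal G_a\xi\|\le1+D_q$, and the unit vectors form an almost greedy basis of $Z$.

For $x\in X$, define
$$(Jx)(i,n)=\varepsilon_j4^{-j/q}(Tx)(i)\qquad(n\in\sigma_j).$$
Then $\|Jx\|_q\le\|x\|$ and $t_j(Jx)=\varepsilon_jTx$. For $n\in N_k$, it follows that $\Psi_{g,n}(Jx)$ is a convex combination of $\langle T^*y_{k-1}(g),x\rangle$ and $\langle T^*y_k(g),x\rangle$. It equals the latter when $n=\max N_k$. Thus $\|Jx\|=\|x\|$.

It remains to show that $Jx\in Z$. Let $\xi_k$ be the restriction of $Jx$ to the sets $I\times\sigma_j$ with $j\le\max N_k$. On vectors with this support the norm is equivalent to the $\ell_q$-norm, so $\xi_k\in Z$. Moreover,
$$\|Jx-\xi_k\|\le\|Jx-\xi_k\|_q+\sup_{g,\ l\ge k}|\langle T^*y_l(g)-T^*y_k(g),x\rangle|,$$
and the right-hand side tends to zero. ∎

**Theorem 5.2.** *For $1<p<\infty$ and every measure $\mu$, the space $L_p(\mu)$ is isometric to a subspace of a Banach space with an almost greedy basis.*

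*Proof.* By Maharam's theorem, it suffices to consider $X=(\sum_{i\in I}\oplus L_p(\kappa))_p$. Let $q=\max(p,2)$ and $\theta=\min(p-1,p'-1)^{1/2}$. Bonami's inequality [6] gives
$$\Big(\sum_F\theta^{2|F|}\hat f(F)^2\Big)^{1/2}\le\min(\|f\|_p,\|f\|_{p'}).\tag{5.1}$$
Hence $T((f_i))=(\theta^{|F|}\hat f_i(F))_{i,F}$ maps $X$ into an $\ell_q$ space with norm at most one.

Given $g=(g_i)\in B_{X^*}$, let
$$A_k=\{(i,F):|F|\le k,\ |\hat g_i(F)|>1/k\}.$$
At most $k^{p'}$ indices $i$ occur in $A_k$. By (5.1), each occurs with at most $k^2\theta^{-2k}$ sets $F$. If $i$ occurs, let $V_i$ be the union of these sets and put $g_i^{(k)}=\mathbb E_{V_i}g_i$. Otherwise put $g_i^{(k)}=0$.

Then $\|g^{(k)}\|\le1$. The nonzero Walsh coefficients of $g^{(k)}$ have modulus at most one, and their number and degrees are bounded in terms of $k$ and $p$. So $g^{(k)}=T^*y_k(g)$, where $\|y_k(g)\|_1\le C_k$ independently of $g$.

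If $x$ is the function $w_F$ in the $i$th summand and $k\ge|F|$, then $|\langle g^{(k)}-g,x\rangle|\le1/k$. These vectors span a dense subspace of $X$, so Proposition 5.1 applies. ∎

**6. Nonexistence of quasi-greedy bases.** Suppose that $Z$ has a quasi-greedy basis $(e_\gamma)$ with constant $K$. Let $1\le p<\infty$, and suppose that the operators $J:L_p(\kappa)\to Z$ and $Q:Z\to L_p(\kappa)$ satisfy $QJ=I$. Put
$$z_F=Jw_F,\qquad L=\|J\|\sup_\gamma\|e_\gamma^*\|.$$
Each $J^*e_\gamma^*\in L_{p'}(\kappa)$ depends on countably many coordinates. Hence the support of any $z_F$ meets the supports of only countably many $z_{F'}$.

As in [13], we use the cardinals $\aleph_n$ to find disjointly supported products of coordinate functions. We must also control the size of their coefficients, and this is done by a variant of the classical free set argument.

Let $I_j=\omega_j\setminus\omega_{j-1}$. A *box of side $M$* is a product $B_1\times\dots\times B_n$ with $B_j\subset I_j$ and $|B_j|=M$. A *transversal* of the box is a subset of $\bigcup B_j$ which meets each $B_j$ at most once.

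**Lemma 6.1.** *Suppose that each finite $F\subset\omega_n$ is assigned a positive integer $c(F)$ and a countable set $D(F)$. Then there is $c_0$ such that, for every $M$, some box of side $M$ has the following properties.*

(i) *$c(F)\le c_0$ for all transversals $F$.*

(ii) *If $F\ne F'$ are transversals, then $F\not\subset D(F')$ or $F'\not\subset D(F)$.*

*Proof.* We define large subsets of $I_1\times\dots\times I_n$ recursively. For $n=0$ the product is a single point, and large means nonempty. For $n\ge1$, the set $Y$ is *large* if its section $Y_\alpha\subset I_1\times\dots\times I_{n-1}$ is large for $\aleph_n$ many $\alpha\in I_n$.

The whole product is large. By induction and regularity, if a countable union is large then so is one of its members. Hence, for some $c_0$, the tuples $(\alpha_1,\dots,\alpha_n)$ such that $c(F)\le c_0$ for all $F\subset\{\alpha_1,\dots,\alpha_n\}$ form a large set. It therefore suffices to prove that, for all $D$ and $M$, every large $Y$ contains a box satisfying (ii).

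This is trivial for $n=0$. For the inductive step, apply the hypothesis to each large section $Y_\alpha$ with
$$D_\alpha(F)=D(F)\cup D(F\cup\{\alpha\}).$$
There are at most $\aleph_{n-1}$ boxes of dimension $n-1$, so one box $B'$ serves for $\aleph_n$ many $\alpha$. Among these choose distinct $\beta_1,\dots,\beta_M$ in turn, so that $\beta_k$ lies in none of the sets $D(F)$ and $D(F\cup\{\beta_l\})$, where $F$ is a transversal of $B'$ and $l<k$. Let $B_n=\{\beta_1,\dots,\beta_M\}$.

Then $B'\times B_n\subset Y$. Two transversals which differ on $B_n$ satisfy (ii) by the choice of the $\beta_k$. Two which agree on $B_n$ satisfy it by the choice of $B'$. ∎

**Theorem 6.2.** *Let $1<p<\infty$, $p\ne2$, and let $\mu$ be a finite measure such that $L_p(\mu)$ has density at least $\aleph_\omega$. Then $L_p(\mu)$ is not isomorphic to a complemented subspace of a space with a quasi-greedy basis.*

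*Proof.* Suppose otherwise. By Maharam's theorem, we have operators $J$ and $Q$ as above for every $\kappa=\omega_n$, with norms bounded independently of $n$. Let $C$ bound $K\|J\|\|Q\|$. We shall show that thresholding can be made to separate polynomials by degree.

Fix $n\geq1$, $d\ge0$, $\varepsilon>0$, and real numbers $a_T,b_T$ for $T\subset\{1,\dots,n\}$. By Theorem 2.1(i), we can choose $c(F)$ so that
$$\|Q\mathcal G_az_F-w_F\|_p\le\varepsilon\quad\text{for }0<a\le1/c(F).$$
Let $D(F)$ be the union of those $F'$ for which the supports of $z_F$ and $z_{F'}$ meet. Take $c_0$ and a box of side $M$ from Lemma 6.1. By (ii), the vectors $z_F$ indexed by its transversals are disjointly supported. Put
$$R_j=M^{-1/2}\sum_{\alpha\in B_j}r_\alpha,\qquad f=\sum_Ta_T\prod_{j\in T}R_j,\qquad g=\sum_Tb_T\prod_{j\in T}R_j .$$
If the transversal $F$ meets exactly the $B_j$ with $j\in T$, then $\hat f(F)=a_TM^{-|F|/2}$, and similarly for $g$.

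For $t\in\{-1,1\}^{\bigcup B_j}$, let $f_t=\sum_F\hat f(F)w_F(t)w_F$ be the translate of $f$, and define $g_t$ likewise. By disjointness,
$$\mathcal G_aJf_t=\sum_{\hat f(F)\ne0}\hat f(F)w_F(t)\,\mathcal G_{a/|\hat f(F)|}z_F .$$
Averaging $\langle Q\mathcal G_aJf_t,g_t\rangle$ over $t$, we obtain
$$\Big|\sum_{\hat f(F)\ne0}\lambda_F\hat f(F)\hat g(F)\Big|\le C\|f\|_p\|g\|_{p'},\qquad\lambda_F:=\langle Q\mathcal G_{a/|\hat f(F)|}z_F,w_F\rangle .$$

Take $a=M^{-d/2-1/4}$, and recall that $c_0$ does not depend on $M$. For all sufficiently large $M$, the threshold $a/|\hat f(F)|$ is at most $1/c_0$ when $|F|\le d$, and exceeds $L$ when $|F|>d$. In the first case $|\lambda_F-1|\le\varepsilon$, and in the second $\lambda_F=0$. Thus
$$\Big|\sum_{|T|\le d}a_Tb_T\Big|\le C\|f\|_p\|g\|_{p'}+\varepsilon\sum_T|a_Tb_T| .$$

As $M\to\infty$, the $R_j$ converge in distribution to independent standard Gaussian variables $\zeta_j$, and all their moments stay bounded. Write $\zeta_T=\prod_{j\in T}\zeta_j$. Let $M\to\infty$ and then $\varepsilon\to0$. Combining the resulting estimates for $d$ and $d-1$, and separating real and imaginary parts, we get
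$$\Big|\sum_{|T|=d}a_Tb_T\Big|\le8C\Big\|\sum_Ta_T\zeta_T\Big\|_p\Big\|\sum_Tb_T\zeta_T\Big\|_{p'}\tag{6.1}$$
for all $n,d\ge1$ and all complex coefficients.

This contradicts the known growth of the projections onto Wiener chaos; we include the computation. Since (6.1) is symmetric in $p$ and $p'$, we may assume $p<2$. For $x,y>0$, take $a_T=(x/\sqrt n)^{|T|}$ and $b_T=(iy/\sqrt n)^{|T|}$. The two functions in (6.1) are then products of $n$ independent factors, and
$$\mathbb E\Big|1+\frac{x\zeta_1}{\sqrt n}\Big|^p=1+\frac{p(p-1)x^2}{2n}+o(1/n),\qquad\mathbb E\Big|1+\frac{iy\zeta_1}{\sqrt n}\Big|^{p'}=1+\frac{p'y^2}{2n}+o(1/n).$$
Letting $n\to\infty$ gives
$$\frac{(xy)^d}{d!}\le8C\exp\Big(\frac{(p-1)x^2+y^2}2\Big).$$
With $(p-1)x^2=y^2=d$, this reads $(p-1)^{-d/2}\le8C\,d!\,(e/d)^d$. By Stirling's formula, that is false for large $d$. ∎

**Remark 6.3.** For $1<p<\infty$ and every $\kappa$, the Walsh system is a transfinite Schauder basis of $L_p(\kappa)$. Well-order it by putting $w_F$ before $w_{F'}$ when $\max(F\triangle F')\in F'$. The analogue of (4.2) and Burkholder's inequality then bound the partial sums. Moreover, the $r_\alpha$ span a complemented copy of $\ell_2(\kappa)$. So Theorem 6.2 shows that neither Corollary 7.3 nor Theorem 7.4 of [10] extends to nonseparable spaces, even when the symmetric subspace has full density.

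**Corollary 6.4.** *Let $1<p<\infty$, $p\ne2$, and let $\mathfrak c$ be the cardinality of the continuum. If ZFC is consistent, then it does not decide whether $L_p(\mathfrak c)$ has a quasi-greedy basis, nor whether it has an almost greedy basis. The same holds for the Besicovitch space of almost periodic functions, that is, $L_p$ of the Bohr compactification of $\mathbb R$.*

*Proof.* Both are $L_p$ spaces of density $\mathfrak c$ over a probability measure. Apply Corollary 4.4 if $\mathfrak c=\aleph_1$, and Theorem 6.2 if $\mathfrak c>\aleph_\omega$. Each hypothesis is consistent relative to ZFC. ∎

We turn to $p=1$. Quasi-greedy bases of $L_1[0,1]$ are known to be democratic [12]. The next argument applies to complemented subspaces as well.

**Theorem 6.5.** *If $\mu$ is finite and $L_1(\mu)$ is nonseparable, then $L_1(\mu)$ is not isomorphic to a complemented subspace of a space with a quasi-greedy basis.*

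*Proof.* Otherwise we have $J$ and $Q$ as above with $p=1$ and $\kappa=\omega_1$. The support of each $Jr_\alpha$ meets only countably many of the others, so uncountably many of these vectors are disjointly supported. Among them we can find an infinite set $A_0$ of indices, $\delta>0$ and $k\ge1$ such that, for $\alpha\in A_0$, the vector $u_\alpha=\mathcal G_\delta Jr_\alpha$ has exactly $k$ nonzero coefficients and $\|Qu_\alpha-r_\alpha\|_1\le1/2$.

List the support of $u_\alpha$ as $\gamma_1(\alpha),\dots,\gamma_k(\alpha)$. Fix $\nu\le k$ and put $g_\alpha=J^*e^*_{\gamma_\nu(\alpha)}\in L_\infty$. Then
$$\|g_\alpha\|_\infty\le L,\qquad\|g_\alpha\|_1\ge|\mathbb E(g_\alpha r_\alpha)|\ge\delta .$$
Let $A\subset A_0$ be finite and nonempty. On a set of positive measure we have $\sum_{\alpha\in A}|g_\alpha|\ge\delta|A|$. Hence there are $A'\subset A$ with $|A'|\ge\delta|A|/(2L)$, and a set $E$ of positive measure, such that each $g_\alpha$ with $\alpha\in A'$ has constant sign and modulus at least $\delta/2$ on $E$.

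Let $f$ be the indicator of $E$, normalized in $L_1$. The coefficients of $Jf$ at the points $\gamma_\nu(\alpha)$, $\alpha\in A'$, have modulus at least $\delta/2$. By Theorem 2.1(ii),
$$\Big\|\sum_{\alpha\in A'}b_\alpha e_{\gamma_\nu(\alpha)}\Big\|\le C\quad\text{whenever }|b_\alpha|\le L,$$
where $C$ does not depend on $A$. Removing $A'$ and repeating, we exhaust $A$ in $O(1+\log|A|)$ steps. Summing over $\nu$ now gives
$$\Big\|\sum_{\alpha\in A}\pm u_\alpha\Big\|\le C(1+\log|A|)$$
for all signs. But $\|Qu_\alpha\|_1\ge1/2$ and $L_1$ has cotype $2$. So the average of $\|\sum_{\alpha\in A}\pm Qu_\alpha\|_1$ over the signs is at least a fixed multiple of $|A|^{1/2}$, a contradiction. ∎

**Corollary 6.6.** *For any measure $\mu$, the following are equivalent:*

(i) *$L_1(\mu)$ has an almost greedy basis.*

(ii) *$L_1(\mu)$ has a quasi-greedy basis.*

(iii) *$L_1(\mu)$ is isometric to an $\ell_1$-sum of copies of $\mathbb R$ and $L_1[0,1]$.*

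*Proof.* Clearly (i) implies (ii), and (ii) implies (iii) by Maharam's theorem and Theorem 6.5. By [10, Corollary 6.3 and Theorem 7.1], $L_1[0,1]$ has an almost greedy basis with fundamental function equivalent to $N$. In an $\ell_1$-sum, the union of copies of this basis and of the unit vector of $\mathbb R$ is quasi-greedy and democratic. So (iii) implies (i). ∎

**Example 6.7.** Corollary 4.4 needs a restriction on the measure: for $1<p<\infty$, $p\ne2$, the space $L_p(\omega_1)\oplus_p\ell_p(\omega_1)$ has no almost greedy basis. It contains complemented copies of both $\ell_2(\omega_1)$ and $\ell_p(\omega_1)$. So it is enough to show that if $\ell_s(\omega_1)$, $1<s<\infty$, is complemented in a space with an almost greedy basis, then $\varphi(N)\approx N^{1/s}$.

Let $(x_\alpha,x^*_\alpha)$ be the unit vector system of $\ell_s(\omega_1)$. Every functional on this space has countable support, so we can choose $A_0$, $k$ and $u_\alpha=\mathcal G_\delta Jx_\alpha$ as in the proof of Theorem 6.5. Let $A\subset A_0$ have $N$ elements. Theorem 2.1(ii) and democracy give
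$$\varphi(N)\le C\Big\|\sum_{\alpha\in A}Jx_\alpha\Big\|\le CN^{1/s}.$$
For the reverse inequality, average over signs to get
$$\frac N2\le\operatorname*{Ave}_{\varepsilon_\alpha=\pm1}\Big\langle Q\sum_{\alpha\in A}\varepsilon_\alpha u_\alpha,\sum_{\alpha\in A}\varepsilon_\alpha x^*_\alpha\Big\rangle\le C\varphi(kN)N^{1/s'}\le Ck\varphi(N)N^{1/s'}.$$
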